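# How Hard Is It to Read Geometry from a Distance Matrix? Complete Invariants and Lattice Isomorphism in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance matrix determines a point cloud up to congruence, and high-order graph networks can turn it into a complete invariant. For $n$ points in dimension $d$, they use $n^{\Theta(d)}$ features to do so. The best known algorithms whose exponent of $n$ is independent of $d$ still pay a factor $d^{O(d)}$. In this work, we show that $2^{O(d)}$ is enough. We first prove that every lattice has a canonical family of only $2^{O(d)}$ subspaces along which space can be taken apart one dimension at a time. We then use this family to compute, deterministically, a canonical form and the symmetry group of any point cloud with $b$-bit integer squared distances in time $2^{O(d)}\,n\,(b+\log n)^{O(1)}$. No genericity is assumed. As a consequence, the lattice isomorphism problem in rank $d$ can be solved in deterministic time $2^{O(d)}$ times a polynomial in the input size, improving the $d^{O(d)}$ bound of Haviv and Regev.

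## 1 Introduction

A geometric model is *complete* if it gives the same output on two point clouds exactly when they are congruent. Li et al. [18] showed that distances alone suffice for this purpose. Their $k$-DisGNNs run the $k$-dimensional (folklore) Weisfeiler-Leman test, $k$-(F)WL, on the distance matrix, and are complete in three dimensions for small $k$. Geometric completeness thereby becomes an isomorphism problem for weighted graphs.

The cost of this approach grows quickly with the dimension. In $\mathbb R^d$, order $d-1$ suffices [8] and order $\Omega(d)$ is necessary, so the models store $n^{\Theta(d)}$ features. The other standard approach writes the cloud in every member of an equivariant set of coordinate frames. It achieves time $d^{O(d)}$ times a polynomial [2, 15], and it cannot do better, because symmetric clouds force at least $d!$ frames.

This leaves a basic question: *can all the geometry in a distance matrix be extracted without paying for every frame?*

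We answer it affirmatively, with three results.

1. **Structure.** Every lattice of rank $d$ has a canonical family of $2^{O(d)}$ subspaces that contains a complete flag and is computable in single-exponential time (Theorem 4.1).
2. **Completeness.** Distance graphs with integer squared distances have a canonical form computable in time single-exponential in $d$ and near-linear in $n$ (Theorem 6.2).
3. **Lattice isomorphism.** Isometry of lattices, their automorphism groups and their canonical forms are computable in deterministic single-exponential time (Corollary 6.3). To our knowledge, this was open even for the decision problem and for randomized algorithms.

The key insight concerns the price of breaking symmetry. We choose a point, pass to its nearest neighbors, and repeat. The remaining points become more and more separated, so the $t$-th choice costs only about $d\,t^{-3/2}\log t$ bits, and these costs sum to $O(d)$. The difficulty is that the neighbors may span very few dimensions. We overcome it by charging the cost of removing low-dimensional clusters to the dimensions they span.

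## 2 Related Work

**Complete geometric models.** Completeness of WL-type models was established in [8, 16, 18]. Dym et al. [12] recently obtained it in three dimensions with node features alone. We study the dependence on the dimension, and we allow arbitrary algorithms.

**Congruence testing.** For real inputs, Brass and Knauer [6] achieved time $O(n^{\lceil d/3\rceil}\log n)$, and Kim and Rote [17] achieved $O(n\log n)$ for $d=4$. For rational inputs, Evdokimov and Ponomarenko [14] obtained $2^{O(d^4)}$ times a polynomial. Arvind and Rattan [2] reduced this factor to $d^{O(d)}$, also for canonical forms. We follow them in using the lattice generated by the cloud.

**Lattice isomorphism.** Haviv and Regev [15] list all isometries between two lattices in time $d^{O(d)}$. Single-exponential algorithms are known for special lattices such as $\mathbb Z^d$ [5], and the problem underlies cryptographic proposals [5, 10]. Dutour Sikirić et al. [11] obtain canonical forms by applying graph canonization to characteristic sets of lattice vectors. These sets can have exponential size, so quasipolynomial canonization [3] gives only $2^{d^{O(1)}}$.

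**Group-theoretic canonization.** Luks [19] solved coset intersection and hypergraph isomorphism on $d$ vertices in time $2^{O(d)}$. Schweitzer and Wiebking [21] obtained canonical forms, building on [4]. Section 6 adapts Luks's halving and dynamic programming. His methods use the subsets of a given ground set. A point cloud has no such ground set of size $O(d)$, and our main contribution is to construct a substitute.

**Spherical codes.** Passing to the neighbors of a point is the classical derived-code construction [9]. We claim no novelty for Lemma 5.2. We recall its threshold $m^{-2/3}$, and the treatment of negative inner products, from work of I. Balla on codes just beyond Rankin's bound. The tensor-power step is standard [1].

## 3 Preliminaries

**Distance graphs.** A distance graph consists of integer node labels and the matrix $D_{ij}=\|p_i-p_j\|^2$ of $n\ge2$ points whose affine span has dimension $d$. Points may coincide. Two distance graphs are isomorphic exactly when the labeled clouds are congruent. A *canonical ordering* reorders the nodes so that isomorphic inputs become identical. The reordered input is then a complete invariant.

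**Lattices.** Let $V$ be a vector space over $\mathbb Q$ with a rational positive definite inner product, and let $\Lambda$ be a lattice spanning $V$. All subspaces are rational, so $\Lambda\cap U$ spans $U$ for every subspace $U$. We write $\Gamma(U)$ for the finite group of linear isometries of $U$ that preserve $\Lambda\cap U$. A construction is *equivariant* if it commutes with all isometries between its inputs.

A nonzero $v\in\Lambda\cap U$ is *relevant* if $\pm v$ are the only shortest vectors in $v+2(\Lambda\cap U)$. Let $\mathrm{Rel}(U)$ be the set of these vectors. It has fewer than $2^{m+1}$ elements, where $m=\dim U$.

**Theorem 3.1** (Micciancio and Voulgaris [20]). *The relevant vectors of a rank-$m$ lattice can be computed deterministically in time $2^{O(m)}$ times a polynomial in the input size.*

Every $v\in\Lambda\cap U$ is a sum of relevant vectors of length at most $\|v\|$. Indeed, if $v\neq0$ is not relevant, its class contains some $w\ne\pm v$ with $\|w\|\le\|v\|$. Then $v$ is the sum of the strictly shorter lattice vectors $(v\pm w)/2$, and we use induction.

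**Frames and orbits.** A *frame* of $U$ is an ordered orthogonal basis $f=(e_1,\dots,e_m)$ of $U$ consisting of lattice vectors. The coordinates of $x$ in $f$ are $(\langle x,e_i\rangle)_i$. An *orbit* is a set $Gf$ with $G\le\Gamma(U)$. We store it as one frame and generators of $G$. The action on frames is free, so an orbit determines its group.

The group $\Gamma(U)$ acts faithfully on $\mathrm{Rel}(U)$. The Schreier–Sims algorithm [22] therefore lets us keep at most $4^{d+2}$ generators for a subgroup of $\Gamma(U)$ or of $\Gamma(U)^2$. It also computes the stabilizer of any vector or subspace with $2^{O(d)}$ images. Both tasks take $2^{O(d)}$ *steps*, where a step is a comparison or a linear-algebra operation on matrices of order $O(d)$. Appendix C bounds the bit lengths.

## 4 Revisiting the Cost of Completeness

**High order is unavoidable for WL.** If $A$ is the adjacency matrix of a graph on $v$ vertices, then $vI+A$ is the Gram matrix of a cloud whose distances encode the graph. The graphs of Cai, Fürer and Immerman [7] thus force $k=\Omega(d)$ for completeness of $k$-FWL in dimension $d$.

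**Many frames are unavoidable.** The cloud consisting of the standard unit vectors and their negatives has $2^dd!$ symmetries. Every nonempty equivariant set of frames has at least that many members.

In the second example, however, the initial segments of all coordinate frames span only $2^d$ different subspaces. A computation indexed by subspaces can share work between frames. Our structural theorem says that such a family exists for every lattice.

**Theorem 4.1.** *Given a lattice spanning an $m$-dimensional space $V$, the following sets can be computed deterministically and equivariantly in $2^{O(m)}$ steps. In particular, both have $2^{O(m)}$ members.*

1. *(**Splitting**) If $m\ge2$, a nonempty set $\mathrm{Split}(V)$ of subspaces $A$ such that $A$ and $A^\perp$ both have dimension at most $11m/12$.*
2. *(**Flags**) A set $\mathrm{Flag}(V)$ of subspaces that contains $V$ and contains a hyperplane of each of its nonzero members.*

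For a subspace $U$, we write $\mathrm{Split}(U)$ and $\mathrm{Flag}(U)$ for the sets computed from $\Lambda\cap U$ alone.

## 5 Splitting a Lattice Canonically

In this section, we give the construction behind Theorem 4.1. All proofs are in Appendix A. For $m\le1$, put $\mathrm{Flag}(V)=\{0,V\}$. For $m\ge2$, put

$$\mathrm{Flag}(V)=\bigcup_{A\in\mathrm{Split}(V)}\Big(\mathrm{Flag}(A)\cup\{A+W: W\in\mathrm{Flag}(A^\perp)\}\Big).\tag{1}$$

It remains to define $\mathrm{Split}(V)$.

### 5.1 Two Tools

For a finite nonempty $C\subset V$, let $\operatorname{dir}C$ be the span of its differences, and let $\dim C=\dim\operatorname{dir}C$. We classify sets and subspaces by their dimension $q$:

| Term | Condition |
|---|---|
| small | $q\le m/12$ |
| large | $q>2m/3$ |
| balanced | $m/12<q\le3m/4$ |
| well balanced | $m/3<q\le2m/3$ |

**Lemma 5.1.** *Given a large set partitioned into an ordered list of nonempty sets, none of them large, one can equivariantly compute a well balanced subspace spanned by differences of its points.*

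Let $\tau=\lceil(4m)^{2/3}\rceil$ and $K_\tau=6m$. For $2\le t<\tau$, let $K_t=3^m$ if $t<9$. Otherwise let $K_t=t^{2j}$, where $j$ is the least odd integer with $j\ge24m\,t^{-3/2}$.

**Lemma 5.2.** *For $2\le t\le\tau$, a set of unit vectors in $\mathbb R^m$ with pairwise inner products at most $1/t$ has at most $K_t$ members. Moreover, $\prod_{t=2}^{\tau}K_t=2^{O(m)}$.*

### 5.2 Three Moves

We compute $\mathrm{Split}(V)$ by a branching search. Each branch holds a large set $C\subseteq\mathrm{Rel}(V)$. A move either replaces $C$ by a large subset or ends the branch with some outputs. All branches are explored, and $\mathrm{Split}(V)$ is the set of all outputs.

**Fiber move over a small subspace $U$.** The *fibers* of $C$ over a subspace are the classes of points with the same orthogonal projection onto it. If some fiber over $U$ is large, branch over the large fibers of least cardinality.

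Otherwise, compute $\mathrm{Flag}(U)$ recursively. Consider every pair $W\subset W'$ in $\mathrm{Flag}(U)$ with $\dim W'=\dim W+1$, and every large fiber $F$ over $W$ that contains no large fiber over $W'$. Order the fibers over $W'$ inside $F$ along the line $W'\cap W^\perp$, in each of the two directions. Output the subspaces given by Lemma 5.1.

**Link move.** Let $\rho(C)$ be the least $\rho$ for which some closed ball $\{y\in C:\|y-x\|\le\rho\}$ with $x\in C$ is not small. Branch over all centers $x$ that attain it, and put
$$C_x=\{y\in C:\|y-x\|=\rho(C)\}.$$

- If $C_x$ is large, continue with $C_x$.
- If the closed ball is not large, output its direction space.
- In the remaining case, output the result of Lemma 5.1 for the partition of the closed ball into the open ball and $C_x$.

**Thinning move at a radius $\rho\le\rho(C)$.** Define
$$W_x=\operatorname{dir}\{y\in C:\|y-x\|<\rho\},\qquad r=\max_{x\in C}\dim W_x,\qquad U_T=\sum_{x\in T}W_x\quad(T\subseteq C).$$
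Then $r\le m/12$. The move is used only when $r\ge1$. Call $T$ *final* if $|T|r/2\le\dim U_T\le m/6$ and one of the following holds:

- $U_T$ is not small;
- $\dim(U_T+W_x)\le\dim U_T+r/2$ for every $x\in C$.

Branch over all final sets of least cardinality. If $U_T$ is not small, output it. Otherwise, make a fiber move over $U_T$.

### 5.3 The Search

**Initialization.** Let $\ell$ be the least length such that the relevant vectors of length at most $\ell$ span a subspace $A$ that is not small. Let $S$ be the set of relevant vectors of length exactly $\ell$, and let $U_0$ be the span of the shorter ones. If $S$ is not large, output $A$. Otherwise, start with $C=S$ and make a fiber move over $U_0$.

**Rounds $t=2,\dots,\tau-1$.** Fix $\rho=\rho(C)$ at the start of the round. Make thinning moves at this radius while $2^r>K_t$, recomputing $r$ for each new set. Then make a link move on the resulting set.

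**Last round $t=\tau$.** Fix $\rho=\rho(C)$, and make thinning moves while $r>0$. Then output $\operatorname{dir}B$ for every $B\subseteq C$ with $\dim B=\lfloor m/2\rfloor$.

## 6 Complete Invariants in Single-Exponential Time

### 6.1 Passing Orbits Between Subspaces

We now compute an orbit of frames by dynamic programming over $\mathrm{Flag}(V)$. The following operation aggregates the results of subproblems. Proofs for this section are in Appendix B.

**Proposition 6.1** (Merging). *Given orbits $Gf$ and $Hf'$ of frames of a subspace $U$, one can equivariantly compute an orbit of $G\cap H$ in $2^{O(d)}$ steps.*

**Initialization Block.** Recover the centered cloud $X$, a multiset of labeled vectors. Let $\Lambda$ be the lattice it generates, and compute $\mathrm{Flag}(V)$.

The *sources* are $X$ and the sets $\mathrm{Rel}(W)$ for $W\in\mathrm{Flag}(V)$, the latter with constant labels. For each source and each $U\in\mathrm{Flag}(V)$, divide the source into its fibers over $U^\perp$ and project each fiber onto $U$. Each resulting multiset $Z$ gives a *piece* $(U,Z)$. In particular, $(V,X)$ is a piece, and so is $(U,\mathrm{Rel}(U))$ for $U\neq0$.

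**Update Block.** We assign an orbit $\mathcal O(U,Z)$ to each piece, in order of increasing dimension. For $U=0$, it consists of the empty frame. Otherwise, for each hyperplane $U'\in\mathrm{Flag}(V)$ of $U$ and each of the two generators $e$ of $\Lambda\cap U\cap U'^\perp$, do the following.

1. Slice $Z$ by the value of $\langle\cdot,e\rangle$, and list the slices in increasing order. Append the slices of $\mathrm{Rel}(U)$, ordered in the same way.
2. Project the slices onto $U'$, where they are pieces. Merge their orbits from left to right.
3. Put $e$ in front of the frames of the merged orbit. Call the result a *candidate*.

The *signature* of a frame of $U$ consists of its squared lengths, the sorted coordinates of $\mathrm{Rel}(U)$, and the sorted labeled coordinates of $Z$. It is constant on each candidate. Keep the candidates of lexicographically least signature, and let $\mathcal O(U,Z)$ be the smallest orbit containing them.

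**Output Block.** Take any frame in $\mathcal O(V,X)$, and sort the nodes by their coordinates and labels.

### 6.2 Completeness and Cost

**Theorem 6.2.** *There is a deterministic algorithm with the following properties on distance graphs of dimension $d$ with $n$ nodes, whose labels and squared distances are integers of at most $b$ bits.*

1. *(**Completeness**) It computes a canonical ordering.*
2. *(**Symmetry**) It computes generators of the isometry group of the labeled cloud in its affine span.*
3. *(**Cost**) It reads $d+1$ rows of the distance matrix and runs in time $2^{O(d)}\,n\,(b+\log n)^{O(1)}$.*

For rational squared distances, clearing denominators gives time $2^{O(d)}$ times a polynomial in the input size.

### 6.3 Lattices and Low-Rank Graphs

The same algorithm applies to an arbitrary lattice together with a labeled multiset in its span.

**Corollary 6.3.** *Given a rational Gram matrix of a rank-$d$ lattice, one can compute a canonical basis and generators of the automorphism group in deterministic time $2^{O(d)}$ times a polynomial in the input size. Here "canonical" means that isometric lattices receive bases with the same Gram matrix. In particular, lattice isomorphism can be decided, and an isometry found, within this time.*

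The result also transfers from geometry back to graphs.

**Corollary 6.4.** *Let $A_1,\dots,A_s$ be rational $n\times n$ matrices whose rows and columns together span a space of dimension $d$. A canonical ordering under simultaneous permutation of rows and columns can be computed in time $2^{O(d)}$ times a polynomial in the input size. The same bound holds for $d$-dimensional distance graphs over any fixed real number field.*

## 7 Conclusions and Limitations

**Conclusions.** The complete geometry of a rational distance matrix can be extracted in time single-exponential in the dimension. Neither the WL hierarchy nor the enumeration of frames achieves this. The reason is that a lattice may require factorially many frames, but these can be chosen to pass through only exponentially many subspaces.

**Limitations.** The algorithm is exact and does not cover arbitrary real inputs. Like canonicalization in general [13], it is discontinuous, so it is not itself a trainable model. It uses exponential space and has large constants, and we claim no effect on concrete cryptographic parameters. We also prove no matching lower bound. Encoding hyperedges by incidence vectors shows that time $2^{o(d)}n^{O(1)}$ would improve Luks's bound [19] for hypergraphs with $d$ vertices and $n$ edges.

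## A Proofs for the Splitting Construction

### A.1 Proof of Lemma 5.1

Let the parts be $C_1,\dots,C_s$. If some part has dimension greater than $m/3$, return the direction space of the first such part. Otherwise, put $E_j=\operatorname{dir}(C_1\cup\dots\cup C_j)$ and consider the chain
$$0\subseteq E_1\subseteq E_1+\operatorname{dir}C_2\subseteq E_2\subseteq E_2+\operatorname{dir}C_3\subseteq\dots\subseteq E_s.$$
Each inclusion raises the dimension by at most $\max(1,m/3)$, and $E_s$ is large. Return the first member of dimension greater than $m/3$. Its dimension is at most $\lfloor m/3\rfloor+\max(1,m/3)\le2m/3$, since $m\ge2$. ∎

### A.2 Proof of Lemma 5.2

**Claim.** *If $N$ unit vectors in $\mathbb R^M$ have pairwise inner products at most $\alpha\geq0$, and $\alpha^{3/2}\le1/(4M)$, then $N\le6M$.*

Let $v_i$ be the vectors and $(g_{ij})$ their Gram matrix. Put
$$b_{ij}=\max(0,-g_{ij}),\qquad\gamma_i=\sum_jb_{ij},\qquad s_i=\sum_jb_{ij}^2.$$
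From $\|\sum_iv_i\|^2\ge0$ we get $\sum_i\gamma_i\le N+\alpha N^2$.

The vector $w_i=\sum_jb_{ij}v_j$ satisfies $\langle w_i,v_i\rangle=-s_i$ and $\|w_i\|^2\le s_i+\alpha\gamma_i^2$. Hence $s_i^2\le s_i+\alpha\gamma_i^2$, which gives $s_i\le1+\sqrt\alpha\,\gamma_i$. The Gram matrix has trace $N$ and rank at most $M$, so
$$\frac{N^2}{M}\le\sum_{i,j}g_{ij}^2\le N+\alpha^2N^2+\sum_is_i\le3N+2\alpha^{3/2}N^2\le3N+\frac{N^2}{2M}.$$
This proves the claim, and with it the case $t=\tau$.

For every $t\ge2$, the vectors are at mutual distance at least $1$. Comparing volumes bounds their number by $3^m$.

For $9\le t<\tau$, take $j$-th tensor powers. Since $j$ is odd, their inner products are at most $t^{-j}$. They lie in a space of dimension
$$M=\binom{m+j-1}{j}\le\big(3(1+m/j)\big)^j\le\big(3+t^{3/2}/8\big)^j\le\big(t^{3/2}/4\big)^j.$$
The claim applies and gives $N\le6M\le t^{2j}$. Finally,
$$\sum_{t=2}^{\tau}\log K_t\le O(m)+\sum_{t=2}^{\tau}\big(48m\,t^{-3/2}+4\big)\log t=O(m)+O(m^{2/3}\log m)=O(m).\qquad∎$$

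### A.3 Proof of Theorem 4.1

We use induction on $m$. The proof has five steps.

**Step 1. Every branch produces a balanced output.** At initialization, $S=-S$, so $\operatorname{dir}S=\operatorname{span}S$. If $S$ is not large, then $\dim A\le m/12+2m/3=3m/4$.

Suppose a fiber move finds no large fiber over $U$. By induction, $\mathrm{Flag}(U)$ contains a complete flag from $0$ to $U$. The unique fiber over $0$ is large. Take the last member $W$ of the flag over which some fiber is large, and let $W'$ be its successor. This pair produces an output.

The outputs of a link move are balanced by definition and by Lemma 5.1.

In a thinning move, a final set exists. Start from $T=\varnothing$. While $U_T$ is small and some $W_x$ raises its dimension by more than $r/2$, add $x$ to $T$. At the end, $|T|r/2\le\dim U_T\le m/12+r\le m/6$, so $T$ is final.

At the end of the last round, $C$ is large. It has a subset of dimension $\lfloor m/2\rfloor$, because adding a point raises the dimension by at most one.

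Thus $\mathrm{Split}(V)$ is nonempty and consists of balanced subspaces. Equation (1) then gives the required property of $\mathrm{Flag}(V)$. Every rule is intrinsic and every tie is explored, so both sets are equivariant.

**Step 2. Low-dimensional subsets have few points.** Every lattice vector shorter than $\ell$ lies in $U_0$, by the observation after Theorem 3.1. After initialization, all differences of points of $C$ are orthogonal to $U_0$. Distinct points of $C$ are therefore at distance at least $\ell$.

All these points have norm $\ell$. A subset $B$ thus lies in a ball of radius at most $\ell$ inside its own affine hull. Comparing volumes gives
$$|B|\le3^{\dim B}\qquad(B\subseteq C).\tag{2}$$

**Step 3. Link moves improve separation.** Let $o$ be the projection of the origin onto the affine hull of $C$. The points of $C$ are at a common distance $R(C)=\sqrt{\ell^2-\|o\|^2}$ from $o$. Define
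$$\alpha(C)=1-\frac{\rho(C)^2}{2R(C)^2}.$$
Passing to a large subset cannot increase $R$ or decrease $\rho$, so it cannot increase $\alpha$. After initialization, $\rho(C)\ge\ell\ge R(C)$, and so $\alpha(C)\le1/2$.

Suppose a link move continues with $C_x$, and write $\alpha=\alpha(C)$ and $R=R(C)$. Every $y\in C_x$ satisfies $\langle y-o,x-o\rangle=\alpha R^2$. Hence $0<R(C_x)^2\le(1-\alpha^2)R^2$, and
$$\alpha(C_x)\le1-\frac{1-\alpha}{1-\alpha^2}=\frac{\alpha}{1+\alpha}.$$
By induction, $\alpha(C)\le1/t$ at the start of round $t$.

Fix the values $\rho$, $o$ and $R$ from the start of that round. Points at mutual distance at least $\rho$ give unit vectors $(y-o)/R$ with inner products at most $1/t$. By Lemma 5.2, there are at most $K_t$ of them. The open $\rho$-balls around a maximal such subset of the current set $C$ cover $C$. With (2), we obtain throughout round $t$
$$|C|\le K_t\,3^r.\tag{3}$$
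In particular, $|C|\le K_t^3$ at the link move of round $t$, and $|C|\le6m$ at the end of the last round.

**Step 4. Thinning moves consume dimensions.** Consider a thinning move whose least final sets have size $k$. Suppose it continues with a fiber $C'$ over $U_T$.

The direction space of the open $\rho$-ball around $x$ in $C'$ lies in $W_x\cap U_T^\perp$. This space meets $U_T$ trivially, so its dimension is at most $\dim(U_T+W_x)-\dim U_T\le r/2$. Thus $r$ is at least halved, and each round terminates.

Also, $U_T\subseteq\operatorname{dir}C$ and $\operatorname{dir}C'\perp U_T$, so $\dim C'\le\dim C-kr/2$. Along a branch, $\dim C$ stays in $(2m/3,m]$. At most one thinning move ends the branch, and that move has $kr/2\le m/6$. Summing over all thinning moves on a branch gives
$$\sum kr\le2(m/3+m/6)=m.\tag{4}$$

**Step 5. Counting.** If the product of the out-degrees along every root-to-leaf path of a tree is at most $B$, then the tree has at most $B$ leaves. Indeed, a uniformly random descent reaches each leaf with probability at least $1/B$. We bound this product for each kind of choice.

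*Choices of a fiber.* Passing from $C$ to a large fiber $C'$ of least cardinality involves at most $|C|/|C'|$ choices. The sets on a branch are nested, so the product is at most $|S|\le2^{m+1}$.

*Choices of a center.* By Step 3 and Lemma 5.2, the product is at most $\prod_tK_t^3=2^{O(m)}$.

*Choices of a final set.* In a round $t<\tau$ we have $K_t<2^r$, so (3) gives $\binom{|C|}{k}\le6^{kr}$. In the last round, it gives
$$\binom{|C|}{k}\le\frac{(6m\,3^r)^k}{k!}=(r\,3^r)^k\,\frac{(6m/r)^k}{k!}\le6^{kr}\exp(6m/r).$$
In that round, $r\geq1$ is at least halved by each move, so $\sum1/r\le2$. By (4), the product over all rounds is at most $6^m\exp(12m)$.

The search tree has depth $O(m)$, and hence $2^{O(m)}$ nodes. Final sets are found by trying subsets in order of size, and the same estimates bound this work by $2^{O(m)}$. The last round tries at most $2^{6m}$ subsets for its outputs. All other work at a node is polynomial in $|C|$ and $m$, except in a fiber move that ends its branch.

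Let $N(q)\geq1$ bound both the number of steps and the length of the output list when $\mathrm{Flag}$ is computed in rank at most $q$. We allow repetitions in the lists, and take $N(0)=1$. A fiber move that ends its branch takes $2^{O(m)}N(m/12)^2$ steps and has at most that many outputs. These outputs are *well* balanced, so both recursive calls in (1) have rank at most $2m/3$. The other $2^{O(m)}$ outputs lead to calls of rank at most $11m/12$. Therefore, for an absolute constant $a$,
$$N(m)\le2^{am}\Big(N(11m/12)+N(m/12)^2\,N(2m/3)\Big),$$
with arguments rounded down.

Choose $c\ge12(a+1)$ with $N(1)\le2^c$. By induction,
$$N(m)\le2^{am}\big(2^{11cm/12}+2^{5cm/6}\big)\le2^{cm}.\qquad∎$$

## B Proofs for the Complete Invariant

### B.1 Proof of Proposition 6.1

**Adapted frames.** Let $m=\dim U\ge1$; the case $U=0$ is trivial. For a frame $f$ and an interval $I\subseteq\{1,\dots,m\}$, let $f_I$ be the span of the vectors indexed by $I$. Consider a binary tree that repeatedly cuts $\{1,\dots,m\}$ into two intervals, down to singletons. We call $f$ *adapted* to this tree if $f_{I_1}\in\mathrm{Split}(f_I)$ whenever $I$ has children $I_1,I_2$. The group $\Gamma(U)$ preserves this property.

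Every frame $f$ determines an adapted frame $\hat f$. Order subspaces lexicographically by their reduced echelon bases in the coordinates of $f$. Starting from $U$, split each subspace $W$ of dimension at least two into the least $A\in\mathrm{Split}(W)$ and $W\cap A^\perp$. On each resulting line, take the lattice generator with the smaller coordinates. The map $f\mapsto\hat f$ is equivariant and takes $2^{O(d)}$ steps. In particular, it sends $Gf$ onto $G\hat f$.

**Lemma B.1.** *Let $f,f'$ be adapted frames of $U$, let $K\le\Gamma(U)^2$, and let $\beta$ be a rational bilinear form on $U$. Assign to each pair of frames in $K(f,f')$ its matrix $(\beta(e_i,e'_j))_{i,j}$, read row by row. The pairs with the lexicographically least matrix form one orbit of the stabilizer of $\beta$ in $K$. This orbit can be computed in $2^{O(d)}$ steps.*

*Proof.* We solve a more general problem. We are given nodes $I,J$ of the two trees and an orbit $K(f,f')$ on which $f_I$ and $f'_J$ are constant. We seek the pairs that minimize the block $I\times J$.

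The group $K$ acts on bilinear forms on $f_I\times f'_J$. Two pairs have the same block exactly when they differ by an element fixing the restriction of $\beta$. The minimizers therefore form one orbit of this stabilizer.

Suppose $I$ has children $I_1,I_2$. Partition the given orbit according to the subspace $f_{I_1}$. This subspace belongs to $\mathrm{Split}(f_I)$, so there are $2^{O(|I|)}$ parts. Each part is an orbit of a computable stabilizer, and both $f_{I_1}$ and $f_{I_2}$ are constant on it.

In each part, recursively minimize the block $I_1\times J$, and then minimize $I_2\times J$ within the result. Keep the parts whose whole block is least. Their union is the desired orbit. Its group is generated by their groups together with maps between their representatives.

If $|I|=1<|J|$, do the same with the children of $J$. If $I=\{i\}$ and $J=\{j\}$, partition the orbit by the at most four values of $(e_i,e'_j)$ and compare directly.

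A call that splits an interval of length $q$ makes $2^{O(q)}$ further calls. Along a path of calls, the lengths in each tree shrink by a factor of $11/12$ or less, so they sum to at most $24m$. There are thus $2^{O(m)}$ calls, each taking $2^{O(d)}$ steps. ∎

To merge $Gf$ and $Hf'$, apply Lemma B.1 to $(G\times H)(\hat f,\hat f')$, with $\beta$ the inner product. A pair of isometries $(g,h)$ fixes $\beta$ exactly when $g=h$. The first components of the minimizers therefore form an orbit of $G\cap H$. This orbit depends equivariantly on the two input orbits, and not on their stored representatives. ∎

### B.2 Proof of Theorem 6.2

In this proof, $\Lambda$ may be any lattice spanning $V$, and $X$ any nonempty labeled multiset in $V$. Let $\mathrm{Aut}(U,Z)$ be the subgroup of $\Gamma(U)$ preserving $Z$ with its labels. Two frames have the same signature exactly when the linear map between them belongs to $\mathrm{Aut}(U,Z)$. This holds because equal squared lengths make the map an isometry, and $\mathrm{Rel}(U)$ generates $\Lambda\cap U$.

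**Claim.** *For every piece, $\mathcal O(U,Z)$ is an orbit of a subgroup of $\mathrm{Aut}(U,Z)$. Every isometry $\sigma$ from $(\Lambda,X)$ to another input satisfies $\mathcal O(\sigma U,\sigma Z)=\sigma\mathcal O(U,Z)$.*

We use induction on $\dim U$. Since $U'^\perp=U^\perp\oplus\mathbb Qe$, the projected slices in the Update Block are indeed pieces. By Proposition 6.1, the group of the merged orbit preserves each of them. Extend this group to $U$ by fixing $e$. It then preserves every slice of $Z$ and of $\mathrm{Rel}(U)$, so it lies in $\mathrm{Aut}(U,Z)$. Each candidate is therefore an orbit with constant signature. By Theorem 4.1, at least one candidate exists.

The maps between frames of the retained candidates all lie in $\mathrm{Aut}(U,Z)$. They generate the group of the smallest orbit containing these candidates. As generators, it suffices to take those of the candidates and one map from a fixed retained frame to each retained candidate. Finally, $\sigma$ preserves $\mathrm{Flag}(V)$, the order of the slices and the signatures, and it commutes with merging. This proves the claim.

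**Symmetry.** Write $\mathcal O(V,X)=Gf$. Every $\sigma\in\mathrm{Aut}(V,X)$ preserves this orbit, so $\sigma f\in Gf$. The action is free, and hence $G=\mathrm{Aut}(V,X)$. When $X$ is centered and generates $\Lambda$, this is the full isometry group of the labeled cloud.

**Completeness.** An isomorphism of distance graphs induces a linear isometry of the centered clouds and of their lattices. By the claim, the two outputs have the same signature. The signature determines the reordered labels and distances, since
$$\|x-y\|^2=\sum_i\frac{(\langle x,e_i\rangle-\langle y,e_i\rangle)^2}{\|e_i\|^2}.$$
Nodes that tie in the sorting coincide and have equal labels, so their order does not matter.

**Cost.** For each $U$, the pieces over $U$ have total size at most $n+2^{d+1}|\mathrm{Flag}(V)|$. A piece of size $q$ has at most $2|\mathrm{Flag}(V)|$ candidates. Each candidate requires at most $q+2^{d+1}$ merges and table lookups, and the sorting of that many vectors. The total is $2^{O(d)}n\log(2n)$ steps. Appendix C converts this into the stated running time. ∎

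### B.3 Proofs of Corollaries 6.3 and 6.4

**Lattices.** Run the algorithm on $\Lambda$ with $X=\{0\}$. It returns an orbit $\Gamma(V)f$. The squared lengths of $f$, and the lattice of coordinate vectors of $\Lambda$ in $f$, depend only on the isometry class. The Hermite normal form of that coordinate lattice gives the canonical basis. Two lattices are isometric exactly when their canonical bases have the same Gram matrix, and matching the bases then gives an isometry. ∎

**Low-rank matrices.** Let $V\subseteq\mathbb Q^n$ be the span of all rows and columns, with the standard inner product. Let $x_i$ be the projection of the $i$-th unit vector onto $V$, and let $\Lambda$ be generated by the multiset $X$ of these vectors. The forms $\beta_k(u,v)=u^\top A_kv$ satisfy $\beta_k(x_i,x_j)=(A_k)_{ij}$.

Compute $\mathcal O(V,X)$ and pass to adapted frames. Apply Lemma B.1 to the diagonal pairs $(f,f)$, successively for $\beta_1,\dots,\beta_s$. The resulting orbit is equivariant, and the signature and the matrices of all $\beta_k$ are constant on it. These data determine the matrices $A_k$ with the nodes sorted by coordinates. That ordering is therefore canonical.

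For a fixed number field with basis $\omega_1,\dots,\omega_s$, write $D=\sum_k\omega_kA_k$ with symmetric rational $A_k$. Each $A_k$ is a complex linear combination of the $s$ conjugates of $D$, and each conjugate has rank at most $d+2$. The first part applies in dimension at most $s(d+2)$. Node labels are carried by $X$. ∎

## C Bit Complexity

**Recovering the cloud.** With $p_1$ as the origin, $2\langle p_i,p_j\rangle=D_{1i}+D_{1j}-D_{ij}$. Scan the points, and keep a point when its Gram determinant with those already kept is nonzero. This finds a basis using $d+1$ rows of $D$.

Cramer's rule gives all coordinates with one common denominator. Subtract the centroid, and obtain a basis of $\Lambda$ by inserting the vectors one at a time into a Hermite normal form. The Gram matrix of this basis, and the coordinates of $X$ in it, have entries of at most $L=d^{O(1)}(b+\log n)$ bits. In the corollaries, $L$ is polynomial in the input size.

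**Growth in the recursion.** Store subspaces by reduced echelon bases. Suppose $U$ has entries of at most $h\ge L$ bits. Then the Hermite basis of $\Lambda\cap U$ has entries of $d^{O(1)}h$ bits. Every class modulo $2(\Lambda\cap U)$ contains a sum of distinct basis vectors. This bounds the lengths of the relevant vectors, so they also have entries of $d^{O(1)}h$ bits.

Each recursive call is made on a subspace spanned by differences of relevant vectors, or on the orthogonal complement of such a subspace in $U$. One level therefore multiplies the bit length by $d^{O(1)}$. There are $O(\log d)$ levels, and each member of $\mathrm{Flag}(V)$ is a sum of $O(\log d)$ subspaces that arise in this way. Constructing an adapted frame adds another $O(\log d)$ levels.

**Frames and groups.** Every frame vector is a lattice vector with the same length as the generator of a line constructed above, or of a normal line between two members of $\mathrm{Flag}(V)$. Group elements are determined by their action on relevant vectors. Each vector in a piece is a single orthogonal projection of a source vector.

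All numbers therefore have $d^{O(\log d)}L$ bits. Each step takes time $d^{O(\log d)}L^{O(1)}$, and the factor $d^{O(\log d)}$ is absorbed in $2^{O(d)}$. ∎
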